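# Geometric Capacity of Full Softmax Self-Attention: An Upper Bound Theorem for Interacting Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the growth exponent of the geometric capacity of softmax transformers when all $N$ tokens vary, so that queries, keys and values all depend on the input. Consider $L$ layers, model dimension $d\ge3$, and $H<d$ heads whose dimensions add up to at least $d$. With a sufficiently large constant feed-forward width and polynomially bounded weights, the maximal number of decision regions of unit margin is
$$N^{\left(\lfloor (d+H)/2\rfloor L+o(1)\right)N}.$$
The maximal number of distinguishable attention patterns obeys the same law. It holds at every fixed temperature, for encoders and for causal decoders. RMSNorm leaves it unchanged, and LayerNorm replaces $d$ by $d-1$. The upper bound rests on an analogue of McMullen's Upper Bound Theorem for $N$ moving points under pairwise bilinear inequalities, which halves the exponent given by Warren's theorem. The lower bound is attained by a network in which the tokens serve as each other's keys and are rearranged independently in every layer.

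## I. Introduction

Transformers [1] are universal approximators when their size may grow [2]. For a model of fixed size, a finer measure of expressive power is the number of regions into which it can divide its input space [3], [4].

Su and Liu [5] obtained the tight count $\Theta(N^{\min\{H,d-1\}L})$ under three simplifications. One query moves against frozen keys and values, softmax is replaced by top-1 routing, and normalization is omitted. They observe that in full self-attention the routing inequalities become coupled and quadratic. This leaves the question behind their work open: ***How finely can a softmax transformer partition the space of entire input sequences?***

Three obstacles stand in the way.

- **No Fixed Polytope:** Each token is both a query and a key. ***What replaces the Newton polytope when its vertices move with the input?***
- **Quadratically Many Exponentials:** A layer evaluates $HN^2$ exponentials, and general fewnomial estimates give only $2^{O(N^4)}$ components. ***How much topology can these interactions create?***
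- **Reuse Across Depth:** The arrangement of the keys carries information. ***Can each layer choose this arrangement afresh, even under a causal mask?***

Our contributions are the following.

- **An Upper Bound Theorem for Interacting Points:** The solution set of pairwise bilinear inequalities on $N$ points of $\mathbb R^D$ is covered by $N^{(\lfloor D/2\rfloor+o(1))N}$ products of simplices. On each product, all but a nearly linear number of the inequalities hold up to a constant (Section IV).
- **The Exact Capacity Exponent:** Each layer contributes exactly $\lfloor(d+H)/2\rfloor$ per token to the exponent of $N$, for both decision regions and attention patterns (Section V).
- **The Effect of Normalization:** RMSNorm costs nothing, and LayerNorm costs one dimension (Section VI).

## II. Related Work

### A. Region Counts for Transformers

Besides [5], Gu, Yang and Zhou [6] derive region lower bounds by simulating maxout networks, with dimension and head count growing with $N$. Su, Ma, Zhou and Liu [7] count regions defined by weight ratios at finite temperature, for one head with fixed keys. Yang, Srebro and Li [8] count sign patterns in the parameter space of hard-attention models.

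For multi-layer softmax transformers, Dooley et al. [9] obtain component bounds of the form $2^{O(N^4)}$ from Khovanskii's theorem. Those bounds need no margin or weight restriction. We impose both and obtain $2^{\Theta(N\log N)}$ with the exact leading constant. Counting only components of a definite height, by local polynomial approximation, follows Yomdin [10] and Buhovsky et al. [11].

### B. Polytopes and Random Sampling

McMullen's theorem [12] has sharp extensions to Minkowski sums of fixed polytopes [13], [14], where exponents close to $(d+H)/2$ arise through the Cayley embedding. Sanford, Hsu and Telgarsky [15] use neighborly polytopes to let one head select several tokens. Gupta et al. [16] approximate softmax by polynomials on a logarithmic window of scores. Huang and Chen [17] combine this with McMullen's theorem and sampling to evaluate attention quickly. These algorithms process one given input, whereas our count ranges over all configurations of keys.

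Our upper bound uses Clarkson–Shor sampling [18] and $\varepsilon$-nets [19]. Adapting one partition to the cells of an earlier one also appears in the regularity lemma of Tidor and Yu [20]. Our lower bound uses the parabolic scores of [5], a Cayley-type embedding, folding [3], [4], and a fixed-point argument in the style of covering relations [21].

## III. Preliminaries and Problem Formulation

We fix $L,H,d$ and the head dimension $d_k$, and write
$$\kappa:=\left\lfloor\frac{d+H}{2}\right\rfloor .$$
Constants $C$ depend only on the fixed parameters. The norm $\|\cdot\|$ is the maximum norm, and $N\ge3$.

### A. Full Self-Attention

An input $X=(x_1,\dots,x_N)\in[-1,1]^{N\times d}$ is embedded by $x_i\mapsto W_Ex_i+\pi_i$, with positional vectors $\pi_i$. It then passes through sublayers $F_0,A_1,F_1,\dots,A_L,F_L$ of the form
$$F(x)=x+W_2\,\sigma(W_1\bar x+b_1)+b_2,\qquad A(X)_i=x_i+\sum_{h=1}^H W_O^h\sum_j\alpha^h_{ij}W_V^h\bar x_j .$$
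Each $F_\ell$ acts token-wise with hidden width $d_{\rm ff}$, and $F_0$ is part of the embedding. The activation $\sigma$ is ReLU, GELU or SiLU. Queries, keys and values have dimension $d_k$, and
$$\alpha^h_{ij}=\frac{e^{s^h_{ij}}}{\sum_{j'}e^{s^h_{ij'}}},\qquad s^h_{ij}=\tau^{-1}\langle W_Q^h\bar x_i+b_Q^h,\;W_K^h\bar x_j\rangle .$$
Sums run over the tokens that the layer's mask makes visible to $i$, which include $i$. The output is the pooled readout $f(X)=b+\sum_i\langle u,x_i^{\rm out}\rangle$.

Without normalization, $\bar x=x$. Under RMSNorm, $\bar x$ is $x/\sqrt{\epsilon_0+\|x\|_2^2/d}$ times a coordinatewise gain, for a fixed $\epsilon_0\in(0,1]$. LayerNorm first subtracts the mean coordinate, and may add a bias.

For $R\ge3$, the network is *$R$-bounded* if all parameters, $1/\tau$ and $1/\epsilon_0$ have absolute value at most $R$.

### B. Capacity at Finite Temperature

A softmax network generally has no affine regions. We use two counts that remain meaningful.

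**Definition III.1 (Decision Regions and Attention Patterns).** Let $\mathcal N(f)$ be the number of connected components of $\{f>0\}$ that contain a point with $f\ge1$. Let $\mathcal P(f)$ be the largest size of a set of inputs any two of which differ by at least $1/d$ in some attention weight of the network.

Rescaling the readout shows that the upper bound below also covers any margin $R^{-O(1)}$.

### C. Two Classical Bounds

**Fact III.2 (Upper Bound Theorem [12]).** A polytope in $\mathbb R^D$ defined by $n$ inequalities has $O_D(n^{\lfloor D/2\rfloor})$ vertices.

**Fact III.3 (Warren, Pollack–Roy; see [22, Theorem 6.2.1]).** Take $s\ge k\ge2$ polynomials of degree at most $r$ on $\mathbb R^k$. The sets on which their sign vector is constant have at most $(50rs/k)^k$ connected components in total.

## IV. The Geometric Structure of Coupled Self-Attention

Consider an attention sublayer, and write $x_i$ for its normalized inputs. *Lift* token $i$ to
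$$z_i=(x_i,\zeta_i^1,\dots,\zeta_i^H)\in\mathbb R^{d+H},\qquad \zeta_i^h=\log\sum_j e^{s^h_{ij}} .$$
Define the *slack* $B^h_{ij}=\zeta_i^h-s^h_{ij}$. On lifts, $B^h_{ij}\ge0$ and $\alpha^h_{ij}=e^{-B^h_{ij}}$.

Now regard the $\zeta_i^h$ as free variables. For $i\ne j$, the slack is *bi-affine*: it is affine in $z_i$ and in $z_j$ separately. Self-attention is therefore governed by a system of the following kind.

**Theorem IV.1 (Upper Bound Theorem for Pairwise Bilinear Systems).** *Fix $D\ge2$ and $a\ge1$. Let $\mathcal B$ be a family of functions on $([-1,1]^D)^N$, each bi-affine in two distinct points $z_i,z_j$, with coefficients bounded by $\Omega\ge3$. Suppose there are at most $a$ functions per pair and at most $\nu N$ in total, where $\nu\ge1$. Put $T=\log(N\Omega)$. Then the set $\{B\ge0\text{ for all }B\in\mathcal B\}$ is covered by at most*
$$\nu^{\lfloor D/2\rfloor N}\,T^{CN}$$
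*products $\Delta_1\times\dots\times\Delta_N$ of simplices in $[-1,1]^D$. On each product, all but $CNT^2$ members of $\mathcal B$ are at least $-4$ everywhere.*

*Proof.* See Appendix A.

**Remark IV.2 (Source of the Difficulty).** Fact III.3 alone gives the exponent $D$. If all points but one are frozen, Fact III.2 gives $\lfloor D/2\rfloor$ for the remaining point. These conditional counts cannot be multiplied, because each depends on the real coordinates of the other points. The proof records coordinates only for a small sample. The sample ensures that each simplex is compatible with nearly all the points that are encoded later.

**Corollary IV.3 (Attention Cells).** *Consider an attention sublayer with at most $\nu N$ visible pairs. Let its inputs and the coefficients of its scores be bounded by $\Omega\ge N$, and let $T\ge\log\Omega$ be an integer. The lifts of all inputs are covered by at most $\nu^{\kappa N}T^{CN}$ sets, called cells, with two properties.*

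1. *Each cell is the projection of a set defined by $O(NT^2)$ weak inequalities of degree at most two in $O(N)$ variables.*
2. *On each cell, every slack either stays at least $T$ or varies by at most $1/T$.*

*Proof.* See Appendix B.

Thus nearly linearly many inequalities determine all $HN^2$ attention weights approximately.

## V. Expressive Power via Coupled Routing

### A. Counting Regions and Patterns

**Theorem V.1 (Upper Bound).** *Let $f$ be an $R$-bounded transformer, with any of the above activations and normalizations, whose $\ell$-th mask has at most $\nu_\ell N$ visible pairs. Then*
$$\max\{\mathcal N(f),\mathcal P(f)\}\le(\nu_1\cdots\nu_L)^{\kappa N}\,\bigl(d_{\rm ff}\log(NR)\bigr)^{CN}.$$

*Proof.* See Appendix C.

**Remark V.2 (Scope).** One can always take $\nu_\ell=N$. A sliding-window layer of width $N^{o(1)}$ contributes only a factor $N^{o(N)}$. The proof allows a different bi-affine score for each pair of positions, so it also covers rotary embeddings and $R$-bounded relative position biases.

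### B. Attaining the Bound

**Theorem V.3 (Constructive Lower Bound).** *Let $d\ge3$, $1\le H<d$ and $Hd_k\ge d$. Fix $\tau>0$, let $\sigma$ be GELU or SiLU, and use the full or the causal mask. For all large $N$ there is an $N^C$-bounded normalization-free transformer $f$ with $d_{\rm ff}\le C$ and*
$$\min\{\mathcal N(f),\mathcal P(f)\}\ge N^{\kappa LN}(\log N)^{-CN}.$$
*The bound on $\mathcal N$ also holds for every continuous function within uniform distance $1$ of $f$.*

*Proof.* See Appendix D.

**Remark V.4 (How the Construction Works).** The tokens place their keys along a line in one order, and their queries in the gaps between the keys in an independent order. Each query measures its offset and the length of its gap. These measurements retain every small displacement and forget both orders. After amplification, the displacements specify new orders for the next layer.

**Corollary V.5 (The Capacity Law).** *In the setting of Theorem V.3, let $\mathcal N_{\max}$ and $\mathcal P_{\max}$ be the maxima over $R$-bounded normalization-free transformers. If $C\le d_{\rm ff}\le N^{o(1)}$ and $N^C\le R\le\exp(N^{o(1)})$, then both maxima equal*
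$$N^{(\kappa L+o(1))N}.$$
*For constant $d_{\rm ff}$ and polynomial $R$ in this range, their logarithms are $\kappa LN\log N+O(N\log\log N)$.*

This follows at once from Theorems V.1 and V.3. For $d\ge3$, it includes every standard head layout $d=Hd_k$ with $d_k\ge2$.

**Example V.6 (Eight Heads in Dimension 512).** Take $d=512$, $H=8$ and $d_k=64$, and compare exponents per token and layer.

- **Top-1 routing:** Choosing one key per head gives at most $H=8$.
- **Faces of frozen key polytopes:** Choosing one face per head gives at most $H\lfloor d_k/2\rfloor=256$.
- **Full softmax self-attention:** The exponent is $\kappa=260$.

This is consistent with the stability theorem of [5], which concerns queries with a clear winner. The regions counted here lie where several keys nearly tie.

## VI. Geometric Stability under Normalization

**Theorem VI.1 (Capacity with Normalization).** *Corollary V.5 holds unchanged under RMSNorm. Under LayerNorm, it holds with $d-1$ in place of $d$, both in the hypotheses and in $\kappa$.*

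*Proof.* See Appendix E.

## VII. Conclusion

A softmax transformer acting on whole sequences has capacity $N^{(\lfloor(d+H)/2\rfloor L+o(1))N}$. The term $H$ comes from the softmax normalizers, which add one dimension per head. The factor $1/2$ comes from convexity, which still controls the count when all tokens move.

The law concerns worst-case weights for a fixed architecture as $N\to\infty$, and the extremal weights grow polynomially with $N$. For $H\ge d$, for $Hd_k<d$, and for ReLU, only the upper bound is proved. The count with neither a margin nor a weight bound remains open.

## References

[1] A. Vaswani et al., "Attention is all you need," NeurIPS, 2017.

[2] C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar, "Are transformers universal approximators of sequence-to-sequence functions?" ICLR, 2020.

[3] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio, "On the number of linear regions of deep neural networks," NeurIPS, 2014.

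[4] M. Telgarsky, "Benefits of depth in neural networks," COLT, 2016.

[5] Y. Su, Y. Liu, "Geometric capacity of transformers: A tropical geometry perspective," arXiv:2604.14727.

[6] L. Gu, L. Yang, F. Zhou, "On the expressive power of transformers for maxout networks and continuous piecewise linear functions," arXiv:2603.03084.

[7] Y. Su, C. Ma, D. Zhou, Y. Liu, "Relative weight allocation: A new paradigm for expressivity analysis," arXiv:2612.43413.

[8] C. Yang, N. Srebro, Z. Li, "Tight sample complexity of transformers," arXiv:2606.09731.

[9] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay, "VC dimension and expressivity of real-valued transformers," arXiv:2609.31999.

[10] Y. Yomdin, "Global bounds for the Betti numbers of regular fibers of differentiable mappings," *Topology* 24, 1985.

[11] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević, "Coarse nodal count and topological persistence," arXiv:2206.06347.

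[12] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika* 17, 1970.

[13] M. Karavelas, E. Tzanaki, "A geometric approach for the upper bound theorem for Minkowski sums of convex polytopes," *Discrete Comput. Geom.* 55, 2016.

[14] K. Adiprasito, R. Sanyal, "Relative Stanley–Reisner theory and upper bound theorems for Minkowski sums," *Publ. Math. IHÉS* 124, 2016.

[15] C. Sanford, D. Hsu, M. Telgarsky, "Representational strengths and limitations of transformers," NeurIPS, 2023.

[16] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye, "Subquadratic algorithms and hardness for attention with any temperature," arXiv:2505.14840.

[17] Z. Huang, G. Chen, "Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds," arXiv:2611.06055.

[18] K. Clarkson, P. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.* 4, 1989.

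[19] D. Haussler, E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.* 2, 1987.

[20] J. Tidor, H.-H. H. Yu, "Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Turán, and Zarankiewicz results," arXiv:2407.20221.

[21] P. Zgliczyński, M. Gidea, "Covering relations for multidimensional dynamical systems," *J. Differential Equations* 202, 2004.

[22] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[23] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

## Appendix A. Proof of Theorem IV.1

The first lemma is the Clarkson–Shor argument in the form we need.

**Lemma A.1 (Shallow Simplices).** *Let $\mathcal G$ be a list of $n$ affine functions on $\mathbb R^D$, and let $k\ge1$. There is a family $\mathcal S(\mathcal G,k)$ of at most $C(n+1)^{\lfloor D/2\rfloor}k^D$ simplices in $[-1,1]^D$ with the following property. If fewer than $k$ members of $\mathcal G$ are negative at $z\in[-1,1]^D$, then $z$ lies in a simplex of the family on which $g\ge-1$ for every $g\in\mathcal G$ with $g(z)\ge0$.*

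*Proof.* Discard constant functions, and add a generic constant in $(0,1)$ to each remaining function. Together with the facet hyperplanes of the cube, their zero sets form an arrangement in which no point lies on more than $D$ hyperplanes. Call a vertex in the cube *shallow* if fewer than $k$ perturbed functions are negative there.

Keep each function independently with probability $1/(k+1)$. Consider the polytope in the cube on which all kept functions are nonnegative. A shallow vertex is a vertex of this polytope with probability at least $(k+1)^{-D}/e$. By Fact III.2, there are $O((n+1)^{\lfloor D/2\rfloor}k^D)$ shallow vertices.

Take the closed full-dimensional cells in the cube on whose interiors fewer than $k$ perturbed functions are negative, and subdivide them barycentrically. These cells are simple polytopes with shallow vertices. Each shallow vertex accounts for at most $2^DD!$ simplices, which gives the size bound.

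Finally, take a closed full-dimensional cell in the cube containing $z$. If $g(z)\ge0$, then the perturbation of $g$ is positive at $z$, and hence nonnegative on that cell. So the cell was subdivided, and $g\ge-1$ on it. ∎

*Proof of Theorem IV.1.* Fix the families $\mathcal S(\mathcal G,k)$ once and for all. Write each function as $B(z_i,z_j)$ with $i<j$. Given a solution $z$, we construct a product containing it. We then count the products that can arise.

**Step 1: A small sample.** For an index $i$ and $v\in\mathbb R^D$, let
$$\mathrm{Bad}_i(v)=\{j>i:\ B(v,z_j)<-3\text{ for some }B\text{ on the pair }(i,j)\}.$$
For fixed $i$, this set is determined by the signs of at most $aN$ affine functions of $v$. So there are $O(N^{D+1})$ such sets in all.

Sample each index with probability $1/T$. A set with more than $C_0T^2$ elements is missed with probability at most $e^{-C_0T}\le N^{-C_0}$. For a large constant $C_0$, a union bound and Markov's inequality give a set $Y$ with $|Y|\le2N/T$ such that
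$$\mathrm{Bad}_i(v)\cap Y=\emptyset\ \Longrightarrow\ |\mathrm{Bad}_i(v)|\le C_0T^2\qquad\text{for all }i,v. \tag{1}$$
For $j\in Y$, round $z_j$ to a point $\hat z_j$ of a fixed grid with $(C\Omega)^D$ points. The grid is chosen so that $|B(v,z_j)-B(v,\hat z_j)|\le1$ for all $v$ in the cube.

**Step 2: Choosing the simplices.** Proceed through $i=1,\dots,N$. Let $\mathcal G_i$ consist of

- the *forward* functions $B(\cdot,\hat z_j)+1$, for $B$ on a pair $(i,j)$ with $j>i$ and $j\in Y$;
- the *backward* functions $B(v,\cdot)+3$, for $B$ on a pair $(j,i)$ with $j<i$ and $v$ a vertex of $\Delta_j$.

Let $k_i-1$ be the number of these that are negative at $z_i$. Choose $\Delta_i\in\mathcal S(\mathcal G_i,k_i)$ for the point $z_i$ as in Lemma A.1.

**Step 3: Few exceptions.** Every forward function is nonnegative at $z_i$, so it is at least $-1$ on $\Delta_i$. Hence $B(v,z_j)\ge-3$ for all $v\in\Delta_i$ and all $j\in Y$ with $j>i$. By (1), $|\mathrm{Bad}_i(v)|\le C_0T^2$ for every vertex $v$ of $\Delta_i$.

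A backward function arising from a vertex $v$ of $\Delta_j$ can be negative at $z_i$ only if $i\in\mathrm{Bad}_j(v)$. Therefore
$$\sum_i(k_i-1)\le a(D+1)C_0NT^2. \tag{2}$$
Let $B$ belong to the pair $(j,i)$, and suppose none of its $D+1$ backward functions is negative at $z_i$. Then $B(v,\cdot)\ge-4$ on $\Delta_i$ for each vertex $v$ of $\Delta_j$. Since $B$ is bi-affine, $B\ge-4$ on $\Delta_j\times\Delta_i$. By (2), this covers all but $O(NT^2)$ functions.

**Step 4: Counting.** The product is determined by three pieces of data.

- The set $Y$ and the points $\hat z_j$ have at most $2^N(C\Omega)^{2DN/T}=2^{O(N)}$ possibilities.
- By (2), the sequence $(k_i)$ has $T^{O(N)}$ possibilities.
- Given these and $\Delta_1,\dots,\Delta_{i-1}$, the list $\mathcal G_i$ is known. So $\Delta_i$ has at most $C(|\mathcal G_i|+1)^{\lfloor D/2\rfloor}k_i^D$ possibilities.

We have $\sum_i|\mathcal G_i|\le(D+2)\nu N$. By (2) and the AM–GM inequality, the last bounds multiply to at most $\nu^{\lfloor D/2\rfloor N}T^{O(N)}$. ∎

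## Appendix B. Proof of Corollary IV.3

The lifts are bounded by $\Omega^{O(1)}$. Rescale them into the unit cube, and apply Theorem IV.1 with $D=d+H$ to the slacks with $i\ne j$. Fix one of the resulting products. Call a slack *exceptional* if $i=j$ or if it falls below $-4$ on the product. There are $O(NT^2)$ exceptional slacks.

Write $z_i=\sum_a\lambda_{ia}v_{ia}$ in barycentric coordinates. A nonexceptional slack satisfies
$$B+4=\sum_{a,b}c_{ab}\lambda_{ia}\lambda_{jb},\qquad c_{ab}\ge0,\qquad \sum_{a,b}c_{ab}\le\Omega^{C}.$$
Put $q=\bigl(1+\frac1{2T(T+4)}\bigr)^{1/2}$. Cut $[0,1]$ at $q^{-1},q^{-2},\dots,q^{-J}$, where $J=O(T^3)$ is chosen so that $q^{-J}\Omega^C\le1/(2T)$. Prescribing a closed interval for every $\lambda_{ia}$ divides the product into $T^{O(N)}$ parts.

If $\lambda,\lambda'$ lie in the same part, then $\lambda_{ia}\lambda_{jb}\le q^2\lambda'_{ia}\lambda'_{jb}+q^{-J}$. Hence
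$$B(z)+4\le q^2\bigl(B(z')+4\bigr)+\frac1{2T}.$$
Let $z'$ minimize $B$ on the part. Either $B(z')\ge T$, or the inequality gives $B(z)-B(z')\le1/T$ throughout.

For the exceptional slacks, consider the polynomials $B-k/T$ with $k=0,\dots,T^2$. These are $O(NT^4)$ polynomials of degree at most two in $DN$ variables. By Fact III.3 they have $T^{O(N)}$ sign vectors. The sign vector of a lift specifies, for each exceptional slack, a constraint $k/T\le B\le(k+1)/T$ or $B\ge T$. Adding these constraints to a part gives a cell with both required properties. ∎

## Appendix C. Proof of Theorem V.1

Put $Q=d_{\rm ff}\log(NR)$. Call a number *moderate* if it is at most $(NRd_{\rm ff})^{O(1)}$; its logarithm is then at most $O(Q)$. On a cube of moderate size, every operation of the network has moderate values and a moderate Lipschitz constant.

**Attention patterns.** Apply Corollary IV.3 to every layer, with $T=O(Q)$ and $T>d$. If two inputs have lifts in the same cell in every layer, all their attention weights agree to within $1/T<1/d$. Multiplying the numbers of cells bounds $\mathcal P(f)$.

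**Simple sets.** Call a set *simple* if it is a coordinate projection of a set defined by $NQ^{O(1)}$ weak polynomial inequalities of degree $Q^{O(1)}$ in $O(N)$ variables. By Fact III.3, a simple set has $Q^{O(N)}$ components.

Say that a map $\Phi$ has *cover number* $G$ if, for every moderate $\Omega$, its graph over the cube $\|X\|\le\Omega$ is covered by $GQ^{O(N)}$ simple subsets of
$$\{(X,Y):\ \|X\|\le\Omega,\ \|Y-\Phi(X)\|\le1/\Omega\}.$$
The constants may depend on the exponent implicit in $\Omega$.

Cover numbers multiply under composition of the network's operations. For $\Psi\circ\Phi$, take the sets
$$\{(X,Z):\ \|X\|\le\Omega,\ (X,Y)\in S_1\text{ and }(Y,Z)\in S_2\text{ for some }Y\}.$$
Here $S_2$ comes from a cover of $\Psi$ with accuracy $1/(2\Omega)$, on a cube containing the unit neighborhood of the range of $\Phi$. The set $S_1$ comes from a cover of $\Phi$ with accuracy $1/(2\lambda\Omega)$, where $\lambda\ge1$ is a Lipschitz constant of $\Psi$ on that cube.

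Affine maps have cover number $1$, and carrying along residual coordinates changes nothing. Three operations remain. In each case $T=O(Q)$ is a sufficiently large integer.

**Feed-forward maps have cover number 1.** Outside $[-T,T]$, the activation is within $Te^{-T}$ of ReLU. On each of $[-T,0]$ and $[0,T]$, it is within $e^{-T}$ of a polynomial of degree $O(T^2)$. This is trivial for ReLU. GELU and SiLU are holomorphic with linear growth on the strip $|\operatorname{Im}z|\le1$. Bernstein's theorem [23, Theorem 8.2] therefore gives degree-$n$ approximations on $[-T,T]$ with error $O(T^2(1+1/T)^{-n})$.

The $3d_{\rm ff}$ hyperplanes on which a preactivation equals $0$ or $\pm T$ cut $\mathbb R^d$ into $Q^{O(1)}$ polyhedra. On each, the map is approximated by one polynomial. Choosing a polyhedron for every token gives $Q^{O(N)}$ simple sets.

**Normalizations have cover number 1.** Split the range of the radicand into $O(T)$ dyadic intervals. On each, truncate the binomial series of the inverse square root at degree $O(T)$. Again choose one interval per token.

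**The map $X\mapsto(\sum_j\alpha^h_{ij}x_j)_{i,h}$ has cover number $\nu^{\kappa N}$.** Put $\epsilon=e^{-T}$, and take a cell of Corollary IV.3 that contains a lift. If a slack stays at least $T$ on the cell, set $\tilde\alpha^h_{ij}=0$. Otherwise it stays in $[-1,T+1]$, and we let $\tilde\alpha^h_{ij}$ be a Taylor polynomial of $e^{-B^h_{ij}}$ of degree $O(T)$. In both cases $|\tilde\alpha^h_{ij}-e^{-B^h_{ij}}|\le\epsilon$ on the cell.

Add $\|X\|\le\Omega$ and the $O(N)$ constraints
$$\Bigl|\sum_j\tilde\alpha^h_{ij}-1\Bigr|\le N\epsilon,\qquad\Bigl\|y^h_i-\sum_j\tilde\alpha^h_{ij}x_j\Bigr\|\le N\Omega\epsilon,$$
and project to $(X,Y)$. The resulting simple sets cover the graph.

Conversely, at any point satisfying the constraints, $Z=\sum_je^{-B^h_{ij}}$ obeys $|Z-1|\le2N\epsilon$. The true attention weights at $X$ are $e^{-B^h_{ij}}/Z$. Hence $y^h_i$ is within $4N\Omega\epsilon\le1/\Omega$ of the true average.

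**Decision regions.** It follows that $f$ has cover number $(\nu_1\cdots\nu_L)^{\kappa N}$. Take $\Omega=2$, add the constraints $\|X\|\le1$ and $Y\ge1$, and project to $X$. The resulting simple sets cover $\{f\ge1\}$ and lie in $\{f>0\}$. Every region counted by $\mathcal N(f)$ contains a whole component of one of them. This proves the bound. ∎

## Appendix D. Proof of Theorem V.3

Let $N$ be large, and put
$$\rho=N^{-C_1},\qquad\eta=\rho^2,\qquad\Lambda=\rho^{-3/2},\qquad\Gamma=N^{C_2}.$$
We choose $C_1$ first and $C_2$ second. The constants $C$ in the error estimates depend on neither.

### 1. Feed-forward maps

**Lemma D.1 (Polynomials on Distant Boxes).** *Fix $m$, $c$ and a coordinate vector $\mathbf e$. Let $P_0,\dots,P_m:\mathbb R^d\to\mathbb R^d$ be polynomials of degree at most four with coefficients bounded by $N^c$. If $C_2$ is large enough, there is a network with one hidden layer, width $O(1)$ and weights $N^{O(1)}$ whose value at $g\Gamma\mathbf e+\xi$ is within $N^{-c}$ of $P_g(\xi)$, for all $g$ and all $\|\xi\|\le N^c$.*

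*Proof.* The function $\psi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ is analytic, nonzero and $O(e^{-|t|})$. So there is $t_0$ with $\psi^{(k)}(t_0)\ne0$ for $0\le k\le4$. The finite difference
$$\frac1{\delta^k\psi^{(k)}(t_0)}\sum_{j=0}^k(-1)^{k-j}\binom kj\psi\bigl(t_0+(j+1)\delta t\bigr)$$
equals $t^k+O(\delta|t|^{k+1})$ when $\delta|t|\le1$. It is $O(\delta^{-k}e^{-\delta|t|})$ everywhere.

The powers $\langle a,\xi\rangle^k$ with $k\le4$ and $\langle a,\mathbf e\rangle=1$ span the polynomials of degree at most four. Expand each $P_g$ in a fixed basis of such powers. Replace each power by the finite difference at $t=\langle a,x-g\Gamma\mathbf e\rangle$, and sum over $g$.

Taking $\delta$ to be a large power of $1/N$ gives the required accuracy on box $g$. On every other box $|t|\ge\Gamma/2$, so these terms are negligible once $C_2$ is large. ∎

### 2. Coordinates and tokens

Let $H'=\min\{H,d-2\}$. Choose integers
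$$\lfloor d_k/2\rfloor+1\ge n_1\ge\dots\ge n_{H'}\ge1,\qquad n_1\ge2,\qquad\sum_hn_h=\kappa .$$
If $H\le d-2$, this is possible because $H+1\le\kappa\le H(d_k+1)/2$. If $H=d-1$, it is possible because $\kappa=H'+1$ and $d_k\ge2$. In both cases $\sum_h(2n_h-1)=2\kappa-H'\le d$.

Give head $h$ its own $2n_h-1$ coordinates of the residual stream. Any remaining head has output zero.

- If $n_h\ge2$, the head is *coupled*. Put $m_h=n_h-1$, and name its coordinates $y_1,\dots,y_{m_h},w_2,\dots,w_{m_h},p,r$.
- If $n_h=1$, the head is *plain*. Put $m_h=1$, and name its coordinate $y_1$.

Let $m=m_1$, and let $\mathbf e$ be the direction of the coordinate $y_1$ of head 1.

Put $M=\lfloor N/\log N\rfloor$. The first $m(M+1)$ tokens are *dictionary tokens*, one for each type $g\in\{1,\dots,m\}$ and each integer *site* in $[M,2M]$. The rest are *working tokens* and have type $0$.

Divide the working tokens into $K+L$ consecutive blocks of size $M$, leaving fewer than $M$ over. Then $KM=N-O(N/\log N)$ and $(K+2)M\le N$. For $1\le\ell\le L+1$, let $W_\ell$ be the union of blocks $\ell,\dots,\ell+K-1$.

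The *state* $s\in\mathbb R^\kappa$ of a working token lists its $y$- and $p$-coordinates. Its encoding $\mathrm{Enc}_0(s)\in\mathbb R^d$ has these coordinates and, in each coupled head,
$$w_g=(y_1^2-y_g^2)/2,\qquad r=-p^2/2.$$

The state of a dictionary token is a real number $t$ near its site. Its encoding $\mathrm{Enc}_g(t)$ has

- $r=-t^2/2$ and $p=t\,\mathbf 1_{g=1}$ in each coupled head;
- $y_1=g\Gamma+t/\eta$ in head 1;
- $y_g=t/\eta$ and $w_g=1/\eta$ in head 1, if $g\ge2$.

Unspecified coordinates are zero. For an array of states, $\mathrm{Enc}$ acts on each token according to its type.

### 3. The layers

**Attention.** Head $h$ uses the following linear key features. The features $\theta_1=p$ and $r$ are read from its own coordinates if it is coupled, and from those of head 1 if it is plain. For $2\le g\le m_h$, the features $\theta_g=\eta y_g$ and $\iota_g=\eta w_g$ are read from the coordinates of head 1.

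With the head's own $y$- and $w$-coordinates as the query, set
$$s^h_{ij}=N\Bigl(r(j)+\sum_{g=1}^{m_h}y_g(i)\theta_g(j)+\sum_{g=2}^{m_h}w_g(i)\iota_g(j)\Bigr). \tag{3}$$
This is an inner product in dimension $2m_h\le d_k$, with $\tau$ absorbed into the query. The head computes the $m_h+1\le d_k$ averages
$$\mu_g=m_h\sum_j\alpha^h_{ij}\theta_g(j),\qquad\mu_*=-2m_h\sum_j\alpha^h_{ij}r(j).$$
A coupled head adds $\eta^{-1}(\mu_1,\dots,\mu_{m_h},\mu_*)$ to its coordinates $(p,w_2,\dots,w_{m_h},r)$. A plain head adds $-\mu_1$ to its coordinate.

**Decoding.** Define new states from the output of attention as follows. For a working token and a coupled head, put $(\hat\mu_1,\dots,\hat\mu_{m_h},\hat\mu_*)=\eta\,(p,w_2,\dots,w_{m_h},r)$ and
$$y_g'=\Lambda(\hat\mu_g-y_g),\qquad p'=\Lambda\Bigl(\hat\mu_*-\sum_g\hat\mu_g^2-\frac{m_h}4\Bigr). \tag{4}$$
For a plain head, $y_1'$ is $-\Lambda$ times its updated coordinate. For a dictionary token of type $g$, put $t'=\eta(\langle x,\mathbf e\rangle-g\Gamma)$. Call these maps $\mathrm{Dec}_g$.

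**Feed-forward layers.** Let $\mathcal X_g=\{x:\|x-g\Gamma\mathbf e\|\le N^3/\eta\}$. The map $\mathrm{Enc}_g(\mathrm{Dec}_g(x))-x$ is a polynomial of degree at most four in $x-g\Gamma\mathbf e$, with coefficients independent of $\Gamma$. By Lemma D.1, for $1\le\ell<L$ we can make $F_\ell$ agree with $\mathrm{Enc}_g\circ\mathrm{Dec}_g$ to within $\eta$ on each $\mathcal X_g$.

In the same way, let $F_L$ set the $p$-coordinate of head 1 to $\|\mathrm{Dec}_0(x)\|_2^2$ on $\mathcal X_0$ and to $0$ on the other boxes, to within $\eta$. The output $f$ is $3$ minus the sum of this coordinate over all tokens.

**Embedding.** Take $W_E=I$. A dictionary token with site $t$ has $\pi_i=(g\Gamma+t/\eta)\mathbf e$, and its initial state is read off by $\mathrm{Dec}_g$. Tokens in $W_1$ have $\pi_i=0$. For the other working tokens, $\pi_i$ is $-1$ in each $p$-coordinate and zero elsewhere. The initial state of a working token is $2N$ times the $y$- and $p$-coordinates of $x_i+\pi_i$. By Lemma D.1, we can make $F_0$ output the encoded initial states to within $\eta$.

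All weights are $N^{O(1)}$, and $d_{\rm ff}=O(1)$.

### 4. The action of one layer

The *active* state coordinates $I_\ell$ are all $y$-coordinates of working tokens, together with the $p$-coordinates of tokens in $W_\ell$. Their number does not depend on $\ell$. The other $p$-coordinates of working tokens are *idle*.

A *center* for layer $\ell$ is a vector $Z\in\mathbb R^{I_\ell}$ of the following form.

- In each coupled head and for $b=1,\dots,K$, the $p$-coordinates of block $\ell+b-1$ are the integers of $((b+1)M,(b+2)M]$, in any order.
- In that head, the $y_1$-coordinates of block $\ell+b$ are these integers minus $\frac12$, in any order.
- Every other $y$-coordinate is any element of $(\mathbb Z+\frac12)\cap(M,2M)$.

There are at least $(M!)^{\kappa K}$ centers. They satisfy $\|Z\|\le N$, and distinct centers are at distance at least $1$.

A stream $\mathrm{Enc}(s)+E$ entering layer $\ell$ is *admissible for $Z$* if

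- $\|E\|\le\eta$, and the displacement $u=s_{I_\ell}-Z$ satisfies $\|u\|\le\rho$;
- idle coordinates lie in $[-4N,1]$;
- dictionary states are within $\ell\eta$ of their sites.

**Lemma D.2 (Expansion at a Center).** *For each center $Z$ there is an invertible linear map $J_Z:\mathbb R^{I_\ell}\to\mathbb R^{I_{\ell+1}}$ with $\|J_Z^{-1}\|\le CN$ and the following property. For every stream admissible for $Z$, each token of type $g$ lies in $\mathcal X_g$ after attention, and the decoded states $s'$ satisfy*
$$\|s'_{I_{\ell+1}}-\Lambda J_Zu\|\le1/N. \tag{5}$$
*The new idle coordinates have absolute value at most $1/N$, and dictionary states move by at most $\eta$.*

*Proof.* All value features are $O(N^2)$. So attention adds $O(N^2/\eta)$ to each token, whatever its query, and the token stays in its box. Attention does not write in direction $\mathbf e$, which proves the claim about dictionary states.

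*The heavy keys.* Fix a working query and a head. Set $E$ to zero, move the dictionary states to their sites, and set the features $\theta_g,\iota_g$ with $g\ge2$ of working tokens to zero. Also replace $\hat\mu$ by $\mu$ in (4). These simplifications change the attention weights and $s'/\Lambda$ by at most $N^C\eta$.

Say that a dictionary token of type $g$ lies on line $g$ at its site, and that a working token lies on line $1$ at $t=\theta_1$. By (3), a key at position $t$ on line $g\le m_h$ has score
$$\tfrac N2\bigl(y_1^2-(y_g-t)^2\bigr).$$
Dictionary tokens of type $g>m_h$ have negative scores.

Let $c_g$ be the value of the query's coordinate $y_g$ in $Z$. On line $g$ there is exactly one key near each of $c_g\pm\frac12$. Call these $2m_h$ keys *heavy*. Each is a dictionary token or lies in an earlier block than the query, so it is visible under both masks. Every other key has a score lower by at least $N/2$. Discarding the other keys thus changes the weights by at most $Ne^{-N/2}$.

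*Linearization.* Write $y_g=c_g+u_g$. Let $\varepsilon_g^\pm$ be the displacements of the heavy keys on line $g$; they vanish for dictionary tokens. Put
$$\bar\varepsilon_g=\tfrac12(\varepsilon_g^++\varepsilon_g^-),\quad\gamma=\varepsilon_1^+-\varepsilon_1^-,\quad\xi_g=u_g-\bar\varepsilon_g,\quad\omega_g=\tfrac N4\gamma\bigl(\tfrac1{m_h}-\mathbf 1_{g=1}\bigr).$$
Note that $\sum_g\omega_g=0$. Let $\doteq$ denote equality up to $N^C\rho^2$.

Up to a common constant, the heavy scores are $\doteq\pm\frac N2\xi_g-\frac N4\gamma\mathbf 1_{g=1}$. Expanding the softmax gives
$$2m_h\alpha_g^\pm\doteq1\pm\tfrac N2\xi_g+\omega_g. \tag{6}$$
Consequently,
$$\mu_g\doteq c_g+\bar\varepsilon_g+\tfrac N4\xi_g+c_g\omega_g,$$
$$\mu_*\doteq\tfrac\gamma2+\sum_g\Bigl((c_g^2+\tfrac14)(1+\omega_g)+2c_g\bar\varepsilon_g+\tfrac N2c_g\xi_g\Bigr).$$
Substitution in (4) yields
$$\frac{y_g'}\Lambda\doteq\Bigl(\frac N4-1\Bigr)\xi_g+c_g\omega_g,\qquad\frac{p'}\Lambda\doteq\gamma\Bigl[\frac12+\frac N4\Bigl(c_1^2-\frac1{m_h}\sum_gc_g^2\Bigr)\Bigr]. \tag{7}$$
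The first formula also holds for plain heads.

Define $J_Zu$ by the right sides of (7) on the coordinates $I_{\ell+1}$. The total error in $s'$ is at most $\Lambda N^C\rho^2=N^C\rho^{1/2}$, which is at most $1/N$ for large $C_1$. This proves (5). A token outside $W_{\ell+1}$ has only dictionary tokens as heavy keys. For it $\gamma=0$, so $|p'|\le1/N$.

*Invertibility.* Suppose $\|J_Zu\|\le1$. In a coupled head, a token of $W_{\ell+1}$ has $c_1>2M>c_g$ for $g\ge2$. The bracket in (7) is therefore at least $\frac12$, and $|\gamma|\le2$.

Every gap between consecutive integers of $[2M,(K+2)M]$ is read by one such token, and the key at $2M$ has displacement zero. Summing over the gaps bounds every key displacement by $2N$. The first formula of (7) then gives $\xi_g=O(N)$ for all heads and tokens. Hence $\|u\|\le CN$. Since $J_Z$ is square, the lemma follows. ∎

Enlarge $C_1$ if necessary so that, for every center,
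$$\|(\Lambda J_Z)^{-1}\|\,(N+4)\le\rho/2. \tag{8}$$

### 5. Every sequence of centers is realized

Fix centers $\mathbf Z=(Z_1,\dots,Z_L)$, one per layer. For $u=(u_1,\dots,u_L)$ with $\|u_\ell\|\le\rho$, run the following modified forward pass.

Start from the input whose initial active state is $Z_1+u_1$ and whose other coordinates are zero. Let $a_\ell(u)$ be the active part of the state $s'$ decoded in layer $\ell$. For $\ell<L$, the layer outputs $\mathrm{Enc}(s')+E'$ with $\|E'\|\le\eta$. Overwrite the active part of $s'$ by $Z_{\ell+1}+u_{\ell+1}$, keep $E'$, and continue. By Lemma D.2, each layer receives an admissible stream. Every $a_\ell$ is continuous.

Put $Z_{L+1}=u_{L+1}=0$ and
$$\Psi_\ell(u)=u_\ell-(\Lambda J_{Z_\ell})^{-1}\bigl(a_\ell(u)-Z_{\ell+1}-u_{\ell+1}\bigr).$$
By (5) and (8), $\Psi$ maps the cube of radius $\rho$ into itself. Brouwer's theorem gives a fixed point.

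At the fixed point, the overwriting changes nothing. We obtain a true input $X_{\mathbf Z}$ whose stream is admissible for $Z_\ell$ in each layer and whose final active state is zero. Its idle coordinates contribute at most $d/N$ to the readout, so
$$f(X_{\mathbf Z})\ge3-d/N-N\eta\ge2.$$

### 6. Separation and counting

For an arbitrary input $X$, let $s_\ell(X)$ be the state obtained from the embedding if $\ell=1$, and by decoding the output of $A_{\ell-1}$ otherwise. It is continuous in $X$. Put $u_\ell(X)=s_\ell(X)_{I_\ell}-Z_\ell$ and
$$U_{\mathbf Z}=\{X:\ f(X)>-1,\ \|u_\ell(X)\|\le\rho\text{ for }1\le\ell\le L\}.$$
This set contains $X_{\mathbf Z}$ and is closed in $\{f>-1\}$.

For $X\in U_{\mathbf Z}$, induction with Lemma D.2 shows that all streams are admissible. Then $f(X)>-1$ forces the final working states to have norm at most $3$. Each earlier active state has norm at most $N+1$. By (5) and (8), $\|u_\ell(X)\|\le\rho/2$ for every $\ell$. So $U_{\mathbf Z}$ is also open in $\{f>-1\}$.

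The sets $U_{\mathbf Z}$ are pairwise disjoint. The points $X_{\mathbf Z}$ therefore lie in distinct components of $\{f>-1\}$. If $\tilde f$ is within $1$ of $f$, then $\tilde f(X_{\mathbf Z})\ge1$ and $\{\tilde f>0\}\subseteq\{f>-1\}$. Thus $\mathcal N(\tilde f)$ is at least the number of sequences $\mathbf Z$.

The heavy keys also determine the center. A query coordinate in $(M,2M)$ is identified by its two dictionary keys. In a coupled head, the remaining pairs of heavy keys on line 1 form a path starting at the dictionary key $2M$. This path determines both orders.

By (6), heavy weights are $1/(2m_h)+o(1)$, where $2m_h\le d-1$. All other weights of working queries are $o(1)$. So any two of the inputs $X_{\mathbf Z}$ differ by at least $1/(d-1)-o(1)>1/d$ in some attention weight.

Finally, the number of sequences $\mathbf Z$ is at least
$$(M!)^{\kappa KL}\ge(M/e)^{\kappa LKM}\ge N^{\kappa LN}(\log N)^{-CN}.\qquad∎$$

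## Appendix E. Proof of Theorem VI.1

**Upper bounds.** RMSNorm is covered by Theorem V.1. Under LayerNorm, $\bar x_i$ is an affine function of a normalized vector in the mean-zero hyperplane. In orthonormal coordinates on that hyperplane, the scores are bi-affine and the values are affine. Appendix C then applies with lifts of dimension $d-1+H$.

**Lower bounds.** Start from the network of Theorem V.3. Multiply $W_E$, the positional vectors, and every $W_O^h$, $W_2$ and $b_2$ by a small number $\varsigma>0$. Divide the readout vector by $\varsigma$, and insert RMSNorm with gain $\sqrt{\epsilon_0}/\varsigma$.

The new stream, divided by $\varsigma$, evolves as before, except that each sublayer reads
$$x\Bigl(1+\frac{\varsigma^2\|x\|_2^2}{d\epsilon_0}\Bigr)^{-1/2}$$
in place of $x$. The activations of the original network, and its Lipschitz constants near them, are $N^{O(1)}$. Taking $\varsigma$ to be a large power of $1/N$ changes $f$ and all attention weights by $o(1)$, uniformly in the input. Both lower bounds of Appendix D survive such a change.

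For LayerNorm, build the network in dimension $d-1$, ignoring one input coordinate. Embed its stream isometrically in the mean-zero hyperplane of $\mathbb R^d$. On that hyperplane, LayerNorm with zero bias equals RMSNorm, so the same argument applies. ∎
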